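# How Many Unrelated Classes Can a Feature Extractor Afford? Exact Asymptotics of Recall@1 in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier features are routinely reused to retrieve unseen classes, and a recent analysis of two-layer networks suggests that training classes unrelated to the test data are harmless. We determine how far this holds in a model with $K$ orthogonal domains. Each domain has two unseen Gaussian classes with identity covariance and opposite means of fixed length $s$. A query is matched against $M\to\infty$ gallery points from its own domain.

We first study a shifted-ReLU network trained by one gradient step on well-separated classes, in the proportional regime with polynomial $M$ and subpolynomial $K$. We compute its limiting inner-product Recall@1 at the best step size. This is Bayes optimal for $K\ll\log M$ and at chance for $K\gg\log M$.

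We then optimize over all pairwise similarities, with no restriction on dimension, architecture or training. The threshold moves to $K\asymp\exp(s\sqrt{2\log M})$ and no further. We find the exact optimal recall throughout the critical window, and attain it with $K$ neurons and a designed activation.

## 1. Introduction

One feature extractor is often trained on many domains and then used for retrieval within each of them. A user who searches for birds thus relies on a network that has also learned cars and clothing. What do these other classes cost?

Anonymous (n.d.), hereafter [A], studies two-layer classifiers after one gradient step. The trained feature is described by a random part and by *spikes* attached to the training classes. A spike orthogonal to the input contributes nothing, and [A] concludes that unrelated classes barely affect the feature. Its theory concerns a fixed number of classes and two expected inner products, *Cohesion* and *Separability*. Its experiments add up to a thousand classes and measure *Recall@1*. This leads to our question:

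> For **how many unrelated classes** does Recall@1 survive, and how far can **any feature extractor** raise this number?

A spike orthogonal to a class mean still amplifies the noise around that mean. This noise can vanish from expected inner products and yet decide which neighbor is retrieved.

We quantify the effect for $K$ orthogonal domains, unseen classes $\mathcal N(\pm se_k,I_d)$ with $s$ fixed, and a gallery of $M\to\infty$ points from one domain (Section 2). Chance is $1/2$ and the Bayes accuracy is $\Phi(s)$. Put
$$\Lambda=\exp\big(s\sqrt{2\log M}+s^2/2\big).$$
The limiting Recall@1 is as follows, where $\rho$ and $\rho^*$ are explicit functions. The middle column assumes the training model of Section 2.

| Number of domains | One-step network, best step size | Best possible similarity |
|---|---|---|
| $K\ll\log M$ | $\Phi(s)$ | $\Phi(s)$ |
| $K\sim\kappa\log M$ | $\rho(\kappa)$ | $\Phi(s)$ |
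| $\log M\ll K\ll\Lambda$ | $1/2$ | $\Phi(s)$ |
| $K\sim\nu\Lambda$ | $1/2$ | $\rho^*(\nu)$ |
| $K\gg\Lambda$ | $1/2$ | $1/2$ |

Within this model, our contributions are the following.

- We find the exact limit for the one-step network, using its full gradient and proportional width. The collapse occurs even at step sizes where Cohesion and Separability do not depend on $K$ to leading order (Theorem 4.1).
- We prove a finite-sample ceiling for the dominant feature of [A], for any activation and any comparison of features (Proposition 4.2).
- We prove a ceiling for every pairwise similarity, and construct a two-layer feature extractor that attains it, constant included (Theorems 4.3 and 4.5).

### 1.1. Related Works

**Feature Learning in Two-Layer Networks** Ba et al. (2022) and Moniri et al. (2024) developed the spike description of one gradient step, and Moniri & Hassani (2026) treat two steps. Transfer to unseen classes is studied in [A] and, in the same model, by Yoo et al. (2025). We borrow the gradient decomposition from this line. Operator-norm approximations do not identify a nearest neighbor, so we also control individual scores and the gap between the best two.

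**Limits of Embedding-Based Retrieval** Weller et al. (2025), Bangachev et al. (2026) and Arvanitakis et al. (2026) study the restrictions imposed by embedding dimension. Our ceiling holds in every dimension, and also for cross-encoders, which score a pair jointly. Ypsilantis et al. (2023) compare universal and specialist embeddings empirically.

**Nearest Neighbors and Irrelevant Features** The exponential cost of irrelevant attributes for the ordinary nearest neighbor rule goes back to Langley & Iba (1993), and it anticipates our scale $\log M$. Chan & Hall (2009) improve the rule by thresholding coordinates, an idea our construction shares. Mahamud & Hebert (2003) score a pair by the probability that its labels agree, and Breuel (2007) extends this to families of tasks. We know of no earlier determination of how many tasks an unrestricted similarity can serve.

**Optimal Search and Selection Bias** The allocation problem in our critical window is the search problem of Koopman (1957). Our entropy estimates follow the selection-bias argument of Russo & Zou (2016).

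## 2. Problem Statement

**Notations** Let $Z\sim\mathcal N(0,1)$, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. Let $e_k$ be the standard basis of $\mathbb R^d$, with $d\ge K$. Write $x=z+x_\perp$, where $z$ is the projection of $x$ on the first $K$ coordinates. The group $O(K)$ acts on $z$ and fixes $x_\perp$. Put $\log_+=\max(\log,0)$ and
$$b=\sqrt{2\log M},\qquad \omega(r)=e^{-s^2/2}\sinh(sr),\qquad \Omega=|\omega(Z)|.$$
Then $\mathbb E\Omega=2\Phi(s)-1$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>d^\delta Y)\le d^{-D}$ for all fixed $\delta,D>0$ and large $d$. Such bounds survive polynomially large unions.

**Unseen Data** Let $P_0=\mathcal N(0,I_d)$ and $P_k^\pm=\mathcal N(\pm se_k,I_d)$. A test point of domain $k$ has a uniform label $y\in\{\pm1\}$ and law $P_k^y$. The query $(x,y)$ and the gallery $(x^i,y^i)_{i\le M}$ are independent test points of one domain.

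**Definition 2.1** (Recall@1). A *similarity* is a measurable function $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$. It may depend on $s,K,M$, and it may be random if it is independent of the test data. It retrieves $\iota=\arg\max_iS(x,x^i)$, with ties broken uniformly. Let $R_k(S)=\mathbb P(y^\iota=y)$ in domain $k$, and let $R(S)=K^{-1}\sum_kR_k(S)$.

The networks below treat the domains symmetrically, so for them $R_k=R$ for every $k$. Let $D_k(x)=\mathbb E[y^\iota\mid x]$ in domain $k$. Since $dP_k^\pm/dP_0=e^{\pm sx_k-s^2/2}$,
$$2R_k-1=\mathbb E_{x\sim P_0}[\omega(x_k)D_k(x)].\tag{1}$$
In particular, $|2R_k-1|\le2\Phi(s)-1$.

**Training Data** We use the design of [A, Section 4.2], in which disjoint binary problems have antipodal means of length $\sqrt d$. The set $\mathcal D_k$ contains $m$ independent samples from $\mathcal N(y\sqrt d\,e_k,I_d)$ for each $y=\pm1$, and $n=2mK$. Each domain thus has two related training classes and $2K-2$ unrelated ones.

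**Network Structure** Let $\sigma(r)=\max(r,0)-1/\sqrt{2\pi}$. The columns $w_j$ of $W_0\in\mathbb R^{d\times N}$ are uniform on the unit sphere, and the heads are $a_k\sim\mathcal N(0,I_N/N)$, all independent. Output $k$ is $f_k(x)=N^{-1/2}a_k^\top\sigma(W^\top x)$, scaled as in [A, Appendix I] and Ba et al. (2022).

**Optimization Problem** For a deterministic step size $\eta\ge0$, let
$$W=W_0-\eta\nabla\mathcal L(W_0),\qquad \mathcal L=\sum_k\frac1{4m}\sum_{(x,y)\in\mathcal D_k}(y-f_k(x))^2.$$
The trained similarity is $S_\eta(x,x')=\sigma(W^\top x)^\top\sigma(W^\top x')$. Its *Cohesion* is $\mathbb ES_\eta(x,x')$ for independent $x,x'\sim P_k^+$. Its *Separability* is $-\mathbb ES_\eta(x,x')$ for independent $x\sim P_k^+$ and $x'\sim P_k^-$.

**Assumption 2.2** (Proportional Regime). The number $s>0$ is fixed, $n\asymp N\asymp d\to\infty$, $K=d^{o(1)}$, and $M\to\infty$ with $M\le d^C$ for a constant $C$.

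For such $M$ we have $\Lambda=d^{o(1)}$, so larger $K$ is covered by Theorem 4.3.

## 3. Feature Decomposition

We show that the trained network retrieves as if it knew only the span of the training directions. Call a similarity *invariant* if each of its realizations satisfies $S(Qx,Qx')=S(x,x')$ for all $Q\in O(K)$. Put
$$\theta=\frac\eta2\sqrt{d/N},\qquad\lambda=\theta^2/N,\qquad\gamma=1+\theta/\sqrt d.$$
Let $\bar S$ be the similarity given by the spiked weights $\bar W=W_0+\theta\sum_ke_ka_k^\top$. With $\bar\sigma(r)=\mathbb E\sigma(r+Z)$ and $g\sim\mathcal N(0,I_K)$, define
$$\mathcal K(z,z')=\mathbb E_g\big[\bar\sigma(\sqrt\lambda\,g^\top z)\,\bar\sigma(\sqrt\lambda\,g^\top z')\big].$$
Note that $\bar\sigma(0)=0$ and $\bar\sigma'=\Phi$.

**Theorem 3.1** (Approximation of Scores). *Under Assumption 2.2, for every sequence of step sizes there is an invariant similarity $\tilde S$ such that, at independent test points $x,x'$,*
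$$|S_\eta-\bar S|+|\bar S-\tilde S|\prec(1+\theta)\gamma,\tag{2}$$
$$|\bar S-N\mathcal K(z,z')|\prec\sqrt d\,\gamma^2.\tag{3}$$
*Bound (3) remains true if $x'$ is translated by a vector of norm at most one that depends only on $x$.*

**Theorem 3.2** (Stability of the Neighbor). *Under Assumption 2.2, suppose that $\theta\le d^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, or that $K\ge c\log M$ for a fixed $c>0$. Then $S_\eta$ and $\tilde S$ retrieve the same point with probability $1-o(1)$.*

The proofs are in Appendices B and C.

## 4. Feature Analysis

### 4.1. Recall of One-Step Features

**Theorem 4.1** (One-Step Limit). *Under Assumption 2.2, let $K/\log M\to\kappa\in[0,\infty]$. Then*
$$\sup_{\eta\ge0}R(S_\eta)\to\rho(\kappa)=\frac12+\frac12\,\mathbb E\tanh\Big(s\sqrt{2/\kappa}\,(s+Z)\Big),$$
*where $\rho(0)=\Phi(s)$ and $\rho(\infty)=1/2$. If $d^{1/4+\varepsilon}\le\theta\le d^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $R(S_\eta)\to\rho(\kappa)$, and Cohesion and Separability both equal $(1+o(1))\theta^2s^2/4$.*

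Thus two networks can have asymptotically equal Cohesion and Separability while one is Bayes optimal and the other guesses.

The next bound also covers the one-versus-one loss of [A]. Let the training classes be Gaussian with identity covariance and means $\pm re_k$, for any $r>0$, with $m$ samples each. Let $\beta_{ij}$ be the difference of the sample means of classes $i$ and $j$. Put $B=\sum\beta_{ij}a_{ij}^\top$, with independent heads $a_{ij}\sim\mathcal N(0,I_N/N)$. The sum runs either over all pairs of classes or over the $K$ antipodal pairs.

**Proposition 4.2** (Dominant Features). *Let $K,M\ge2$, and let $S(x,x')$ be any fixed function of $(W_0^\top x,B^\top x,W_0^\top x',B^\top x')$. For all $s,r,m,N$, all $d\ge K$ and every $k$,*
$$\big|R_k(S)-\tfrac12\big|\le s^2\sqrt{\frac{2\log M}{K-1}}.$$

This includes the dominant feature $F_L$ of [A, Definition 3.4], with any activation and step size, compared by inner product, cosine or distance. The proofs are in Appendices D and E.

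### 4.2. Recall of Arbitrary Features

For $\nu\in[0,\infty]$ and $\ell>0$, define
$$T(\ell)=2\nu\,\mathbb E\log_+(\Omega/\ell),\qquad\rho^*(\nu)=\frac12+\frac12\int_0^\infty\mathbb P(\Omega>\ell)\,e^{-T(\ell)}\,d\ell.$$
The function $\rho^*$ decreases continuously from $\rho^*(0)=\Phi(s)$ to $\rho^*(\infty)=1/2$.

**Theorem 4.3** (Universal Ceiling). *Fix $s>0$. Let $M\to\infty$ and $K/\Lambda\to\nu\in[0,\infty]$, with $d\ge K$ arbitrary. Every sequence of similarities satisfies*
$$\limsup\frac1K\sum_{k=1}^K\big|R_k(S)-\tfrac12\big|\le\rho^*(\nu)-\tfrac12.$$

For $K\gg\Lambda$, all but a vanishing fraction of the domains are therefore at chance. This holds even if $S$ is designed with full knowledge of all $2K$ unseen distributions.

**Definition 4.4** (Optimal Feature). Let
$$u(r)=\tfrac M2\bar\Phi(|r|-s),\qquad\chi(r)=\operatorname{sign}(r)e^{-u(r)},\qquad\psi=\omega/M+\chi.$$
The activation $\psi$ is odd and increasing. Put $F^*(x)=(\psi(e_k^\top x))_{k\le K}$.

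**Theorem 4.5** (Matching Construction). *Under the hypotheses of Theorem 4.3, the similarity $F^*(x)^\top F^*(x')$ has $R_k\to\rho^*(\nu)$ for every $k$. Under Assumption 2.2, this remains true when the weights $e_k$ are replaced by the learned directions $\beta_k=(2m\sqrt d)^{-1}\sum_{\mathcal D_k}yx$.*

Together these theorems give $\sup_SR(S)\to\rho^*(\nu)$. The proofs are in Appendices F and G.

*Note 4.6* (Origin of $\Lambda$). The largest gallery value on the relevant coordinate is about $b+s$. On the other coordinates it is about $\sqrt{2\log(MK)}$. These agree at $K=\Lambda$. The extractor $F^*$ detects such extremes because it keeps one neuron per domain, whereas Gaussian heads mix all domains in every neuron.

*Note 4.7* (Pairwise scoring is the obstruction). If $\log K=o(M)$, Bernstein's inequality shows that $\hat k=\arg\max_k\sum_i(x_k^i)^2$ is the true domain with probability $1-o(1)$. Ranking by $x_{\hat k}x^i_{\hat k}$ then attains $\Phi(s)$. The gallery as a whole therefore contains enough information far beyond $K=\Lambda$.

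## 5. Conclusion

In this Gaussian model, the statement that unrelated classes are harmless extends to Recall@1 of the optimally tuned one-step network exactly when $K=o(\log M)$. A different two-layer extractor extends it to $K=o(\Lambda)$, and no pairwise similarity extends it further. Past that point, retrieval needs the domain label or a score that depends on the rest of the gallery.

## Impact Statement

This work is theoretical and uses no data. It may inform the choice between shared and domain-specific retrieval systems.

## A. Limitations and Future Work

The limits assume fixed $s$, two unseen classes per domain and a single-domain gallery. Convergence in $M$ may be slow, and we report no experiments. Theorem 4.1 concerns inner products and training means of length $\sqrt d$. Proposition 4.2 removes these two restrictions for the dominant feature only.

The extractor $F^*$ depends on $s$, $M$ and the Gaussian tail. It returns extreme members of a class, which need not be close to the query. The best recall under a closeness constraint remains open.

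## B. Proof of Theorem 3.1

The test points satisfy
$$\|z\|,\|z'\|\prec1,\qquad\|x\|^2-d,\ \ \|x'\|^2-d,\ \ x^\top x'\prec\sqrt d.\tag{4}$$
A translation of norm at most one preserves (4). We also use the following consequence of the Marcinkiewicz–Zygmund and Markov inequalities. If $N$ i.i.d. variables have $L^p$ norms at most $C_pY$ for all $p$, then their sum is within $O_\prec(\sqrt NY)$ of its mean.

**The gradient.** Column $j$ of $W-W_0$ is $\eta N^{-1/2}\sum_ka_{kj}G_{kj}$, where
$$G_{kj}=\frac1{2m}\sum_{(x,y)\in\mathcal D_k}(y-f_k(x))\,\mathbf 1\{w_j^\top x>0\}\,x.$$
At initialization, a training point has $f_k(x)\prec N^{-1/2}$ and $\|x\|\prec\sqrt d$. So the part containing $f_k$ has norm $O_\prec(1)$.

In the other part, write $yx=\sqrt d\,e_k+\xi$. The noise contributes norm at most $\|\Xi\|_{\rm op}/\sqrt{2m}\prec1$, where $\Xi$ is the $2m\times d$ Gaussian noise matrix. Given $w_j$, the indicators are independent. Their average has mean $1/2$ because the classes are antipodal, and it deviates by $O_\prec(m^{-1/2})$. As $m=d^{1-o(1)}$, we obtain
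$$\|G_{kj}-\tfrac12\sqrt d\,e_k\|\prec1.$$

Each column of $W-\bar W$ therefore has norm $O_\prec(\theta/d)$. Its inner product with an independent test point obeys the same bound. The columns $\bar w_j$ of $\bar W$ satisfy $\bar w_j^\top x\prec\gamma$. Since $\sigma$ is 1-Lipschitz, summing over $j$ gives $|S_\eta-\bar S|\prec\theta\gamma$.

**The invariant score.** Put $S_\perp(x,x')=\sigma(W_0^\top x_\perp)^\top\sigma(W_0^\top x'_\perp)$ and
$$\tilde S=S_\perp+\mathbb E_{W_0,a}[\bar S-S_\perp].$$
This is invariant, because $S_\perp$ ignores $z,z'$ and $Q\bar W$ has the law of $\bar W$ for $Q\in O(K)$.

Condition on the test points. Each $L^p$ norm of $\bar w_j^\top x-w_j^\top x_\perp$ is $O_\prec((1+\theta)/\sqrt d)$. Hence $\bar S-S_\perp$ is a sum of $N$ i.i.d. terms with $L^p$ norms $O_\prec((1+\theta)\gamma/\sqrt d)$. This completes (2).

**The kernel.** In the same way, $\bar S$ is within $O_\prec(\sqrt d\gamma^2)$ of its mean over the weights. We have $\bar w_j^\top x=w_j^\top x+\sqrt\lambda\,g^\top z$, with $g\sim\mathcal N(0,I_K)$ independent of $w_j$.

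Write $w_j=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and project $\xi$ on the Gram–Schmidt orthonormalization of $x,x'$. By (4), this couples $(w_j^\top x,w_j^\top x')$ with two independent standard Gaussians, with error $O_\prec(d^{-1/2})$ in each $L^p$. The mean of $\bar S$ is thus $N\mathcal K+O_\prec(\sqrt d\gamma)$, which proves (3). ∎

## C. Proof of Theorem 3.2

Put $h=1/\log d$, so that $hb\to0$.

**Lemma C.1** (Gap). *Let a function $f$ and a unit vector $v$ be independent of the gallery, and let $\delta\ge0$. Suppose that with probability $1-o(1)$, $f(x^i+hv)>f(x^i)+\delta$ for all $i$. Then, with probability $1-o(1)$, the two largest values of $f(x^i)$ differ by more than $\delta$.*

*Proof.* Condition on $f$ and $v$. Translating a standard Gaussian $\xi$ by $hv$ multiplies its density by $e^{hv^\top\xi-h^2/2}$. Splitting at $v^\top\xi=b+h$ gives, for every set $A$,
$$\mathbb P(x^i+hv\in A)\le e^{h(b+h)}\,\mathbb P(x^i\in A)+\bar\Phi(b).$$
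Let $J$ count the indices $i$ with $f(x^i+hv)>\max_{j\ne i}f(x^j)$. Without the translation, at most one index qualifies. Hence
$$\mathbb EJ\le e^{h(b+h)}+M\bar\Phi(b)=1+o(1).$$
On the assumed event $J\ge1$, and $J\ge2$ if the gap is at most $\delta$. ∎

We apply the lemma to $f=\bar S(x,\cdot)$. By (2), it suffices to obtain a $\delta$ that exceeds $(1+\theta)\gamma$ by a fixed power of $d$. After passing to subsequences, there are two cases.

**Case $\theta\le d^{1/2-\varepsilon}$.** We may assume $\varepsilon<1/2$. Take $v=x/\|x\|$. For a gallery point $x'$, put $X_j=\bar w_j^\top x$ and $X_j'=\bar w_j^\top x'$. Then
$$f(x'+hv)-f(x')=\frac h{\|x\|}\sum_j\sigma(X_j)X_j\int_0^1\mathbf 1\Big\{X_j'+\frac{th}{\|x\|}X_j>0\Big\}dt.$$
Here $\sqrt\lambda\|z\|$ and $\sqrt\lambda\|z'\|$ are $O_\prec(d^{-\varepsilon})$. By the coupling in Appendix B, $(X_j,X_j')$ is within $O_\prec(d^{-\varepsilon})$ of an independent standard Gaussian pair in each $L^p$.

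Given the test points, each summand therefore has mean $\frac12\mathbb E[Z\sigma(Z)]+o(1)=\frac14+o(1)$, uniformly over the gallery with high probability. The sum fluctuates by $O_\prec(\sqrt N)$. So $\delta=c_1h\sqrt d$ works for a small constant $c_1$.

**Case $\theta\ge d^{0.4}$ and $K\ge c\log M$.** Take $v=z/\|z\|$, and put $U=\sqrt\lambda\,g^\top z$ and $U'=\sqrt\lambda\,g^\top z'$. We have $r\bar\sigma(r)\ge0$ for all $r$, and $\bar\sigma(r)\ge r/2$ for $r>0$. The derivative of $\mathcal K$ in $z'$ along $v$ is therefore
$$\frac{\mathbb E[U\bar\sigma(U)\Phi(U')]}{\|z\|}\ \ge\ \frac{\mathbb E[U^2;\,U>0,\,U'>0]}{4\|z\|}\ \ge\ c_2\lambda\|z\|\varphi^3,$$
where $\varphi=\pi-\angle(z,z')$. The last step is integration over a wedge of angle $\varphi$ in polar coordinates.

Now $\varphi\ge\sin\varphi=\|z'-(v^\top z')v\|/\|z'\|$. The numerator does not change along $v$. It is the norm of a translated standard Gaussian in dimension $K-1$. Bounding the density by its maximum, it is below $c_3$ with probability at most $c_3^{K-1}$. Choose the constant $c_3$ so that $Mc_3^{K-1}\to0$.

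Also $\|z\|\ge1$ with probability $1-o(1)$. By (4), with probability $1-o(1)$ the translation by $hv$ raises $N\mathcal K$ by more than $2\theta^2d^{-0.01}$ at every gallery point. Finally,
$$(1+\theta)\gamma\le\sqrt d\gamma^2\le4\theta^2d^{-0.3}.$$
By (3), $\delta=\theta^2d^{-0.01}$ works. ∎

## D. Proof of Theorem 4.1

**Invariant similarities.** Fix an invariant $S$, a domain $k$ and a query. Put $v=z/\|z\|$, $t^i=v^\top z^i$ and $\alpha=sx_k/\|z\|$. Invariance under the stabilizer of $z$ makes the score of $x^i$ a function of
$$\big(t^i,\ \|z^i-t^iv\|,\ x^i_\perp\big).$$
Given $y^i$, these three entries are independent. The first has law $\mathcal N(y^i\alpha,1)$, and the laws of the others do not depend on $y^i$. The conditional mean of $y^i$ given the triple is thus $\tanh(\alpha t^i)$. Since $\mathbb E[y\mid x]=\tanh(sx_k)$,
$$2R_k(S)-1=\mathbb E[\tanh(sx_k)\tanh(\alpha t^\iota)].\tag{5}$$

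Both $\max_i|t^i|/b$ and $\max_it^i/b$ tend to one in probability, and $b/\|z\|\to\sqrt{2/\kappa}$ in probability. As $\alpha$ has the sign of $x_k$, the limit superior of (5) is at most
$$\mathbb E\big[\tanh(sx_k)\tanh(s\sqrt{2/\kappa}\,x_k)\big]=\mathbb E\big[y\tanh(s\sqrt{2/\kappa}\,x_k)\big]=2\rho(\kappa)-1.$$
Moreover, (5) converges to this value whenever $t^\iota/b\to1$ in probability.

**Upper bound.** For $\kappa=0$, use (1). For $\kappa>0$, Theorem 3.2 gives $R(S_\eta)=R(\tilde S)+o(1)$ along every sequence of step sizes, and $\tilde S$ is invariant.

**Attainment.** Let $d^{1/4+\varepsilon}\le\theta\le d^{1/2-\varepsilon}$. From $|\bar\sigma(r)-r/2|\le r^2$ we get $\mathcal K=\lambda z^\top z'/4+O_\prec(\lambda^{3/2})$. Theorem 3.1 then gives
$$S_\eta(x,x')=\frac{\theta^2}4\big(z^\top z'+O_\prec(d^{-\varepsilon})\big).\tag{6}$$
Since $1/\|z\|$ is bounded in probability, the retrieved point has $t^\iota=\max_it^i-o_{\mathbb P}(1)$. By Theorem 3.2, $\tilde S$ retrieves the same point with probability $1-o(1)$. Applying (5) to $\tilde S$ yields $R(S_\eta)\to\rho(\kappa)$.

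The second moment of $S_\eta$ is polynomially bounded in $d$, so we may take expectations in (6). We have $\mathbb Ez^\top z'=s^2$ within a class and $-s^2$ across the two classes. This gives Cohesion and Separability. ∎

## E. Proof of Proposition 4.2

**Symmetry in law.** Write $B=(V+\Xi)\Gamma$, where $V=r(e_1,\dots,e_K,-e_1,\dots,-e_K)$ and $\Xi$ has i.i.d. centered Gaussian entries. The independent matrix $\Gamma$ has i.i.d. centered Gaussian columns, with covariance proportional to the Laplacian of the graph of compared classes.

For $Q\in O(K)$, let $\hat Q\in O(2K)$ fix all vectors $(v,v)$ and send $(v,-v)$ to $(Qv,-Qv)$. Then $QV=V\hat Q$, and $\hat Q$ commutes with both possible Laplacians. Hence
$$QB=(V+Q\Xi\hat Q^\top)\hat Q\Gamma$$
has the law of $B$. The same holds for $W_0$, independently. We may therefore replace the unseen mean $se_k$ by a vector $\mu$ uniform on the sphere of radius $s$ in $\mathbb R^K$, and then condition on $S$.

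Let $D_x(\mu)$ be the expected retrieved label for query $x$ and gallery $x^i=y^i\mu+\xi^i$. It is odd in $\mu$. As $y\mu$ has the law of $\mu$, we must bound $|\mathbb ED_x(\mu)|$, where $x\mid\mu\sim\mathcal N(\mu,I_d)$.

**A Lipschitz bound.** For a unit vector $v$, put $g^i=y^iv^\top\xi^i\sim\mathcal N(0,1)$. Differentiating the gallery density gives
$$\partial_vD_x=\mathbb E\Big[y^\iota\sum_ig^i\Big].$$
The term $i=\iota$ is at most $\mathbb E\max_iv^\top\xi^i\le b$ in absolute value.

Break ties by independent uniform marks. Let $U$ be the probability that a fresh point beats the winner. It is distributed as the minimum of $M$ uniform variables. Given the winner, the other points are i.i.d., conditioned on an event of probability $1-U$. The integral of a standard Gaussian over such an event is at most $\phi(\Phi^{-1}(U))$ in absolute value. So the other terms contribute at most
$$\int_0^1M(M-1)(1-t)^{M-2}\phi(\Phi^{-1}(t))\,dt=\int_0^1M(1-t)^{M-1}\Phi^{-1}(1-t)\,dt.$$
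The last integral is $\mathbb E\max_ig^i\le b$. Thus $D_x$ is $2b$-Lipschitz.

**The query.** A centered $L$-Lipschitz function $f$ on $\mathbb S^{K-1}$ satisfies $\log\mathbb Ee^{tf}\le t^2L^2/(2(K-1))$ (Ledoux, 2001, Section 5.1). For fixed $x$, this applies to $D_x$ with $L=2bs$.

The mutual information between $\mu$ and $x$ is at most $\mathbb E\,\mathrm{KL}(\mathcal N(\mu,I_d)\|P_0)=s^2/2$. Apply the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint and product laws of $(\mu,x)$. It gives
$$|\mathbb ED_x(\mu)|\le\inf_{t>0}\Big(\frac{s^2}{2t}+\frac{2tb^2s^2}{K-1}\Big)=\frac{2bs^2}{\sqrt{K-1}}.$$
Averaging over $S$ bounds $|2R_k-1|$ by the same quantity. ∎

## F. Proof of Theorem 4.3

The case $\nu=0$ follows from (1). For $\nu=\infty$, apply the finite case to subsets of $\lceil\nu'\Lambda\rceil$ domains, average over the subsets, and let $\nu'\to\infty$. This is legitimate because the estimates below are uniform in $S$ and $d$. We thus assume $0<\nu<\infty$, and condition on $S$.

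Fix the query. Give each gallery point an independent uniform mark for breaking ties, and extend $P_0$ and $P_k^\pm$ accordingly. Let $A_t$ be the set of highest-ranked marked points with $P_0(A_t)=t/M$. With $\tau=0.9b$, put
$$p_k^\pm(t)=MP_k^\pm(A_t,\ |x'_k|\le\tau),\qquad q_k^\pm(t)=MP_k^\pm(A_t,\ |x'_k|>\tau).$$
These functions are continuous and nondecreasing, and vanish at zero. Let $p_k$ and $q_k$ be their averages over the sign.

The first lemma says that moderate coordinates carry almost no label information, while extreme coordinates share a fixed budget.

**Lemma F.1** (Budget). *Fix $H>0$, and let $\Delta_k=\max_\pm\sup_{t\le H}|p_k^\pm(t)-t|$. Uniformly in $S$, the query and $t\le H$,*
$$\frac1K\sum_k\Delta_k=o(1),\qquad\frac1K\sum_kq_k(t)\le\frac t{2\nu}+o(1).$$

*Proof.* **Moderate coordinates.** Fix a sign and $t>0$. Let $Y_k$ be $e^{\pm sx'_k-s^2/2}\mathbf 1\{|x'_k|\le\tau\}$ minus its $P_0$-mean, which is $1-o(1)$. Then
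$$p_k^\pm(t)=t\big(1-o(1)+\mathbb E_0[Y_k\mid A_t]\big).$$
Under $P_0$, the $Y_k$ are independent, bounded by $\Lambda_0=e^{s\tau}$, and of variance at most $e^{s^2}$.

For any signs $\epsilon_k$, Jensen's inequality and the bound $e^r\le1+r+r^2$ on $[-1,1]$ give
$$\exp\mathbb E_0\Big[\sum_k\frac{\epsilon_kY_k}{\Lambda_0}\,\Big|\,A_t\Big]\le\frac Mt\,\mathbb E_0\exp\sum_k\frac{\epsilon_kY_k}{\Lambda_0}\le\frac Mt\exp\frac{Ke^{s^2}}{\Lambda_0^2}.$$
Choosing the signs of the conditional means yields
$$\frac1K\sum_k\big|\mathbb E_0[Y_k\mid A_t]\big|\le\frac{\Lambda_0\log(M/t)}K+\frac{e^{s^2}}{\Lambda_0}=o(1),$$
because $K\asymp e^{sb}$. By monotonicity, $\Delta_k$ is at most the mesh of a finite grid of $[0,H]$ plus the sum of the errors at its points. Letting the mesh tend to zero after $M\to\infty$ proves the first claim.

**Extreme coordinates.** Points with $|x'_k|>b+s$ contribute at most $2M\bar\Phi(b)\le1/b$ to $q_k$. On $|x'_k|\le b+s$, the averaged likelihood ratio $e^{-s^2/2}\cosh(sx'_k)$ is at most $(\Lambda+1)/2$.

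Let $J$ count the $k\le K$ with $|x'_k|>\tau$. Since $J\le1+J(J-1)$ and $2\bar\Phi(\tau)\le M^{-0.81}$,
$$\mathbb E_0[J;A_t]\le t/M+K^2M^{-1.62}.$$
Therefore
$$\frac1K\sum_kq_k(t)\le\frac{\Lambda+1}{2K}\big(t+K^2M^{-0.62}\big)+\frac1b.$$
As $K=M^{o(1)}$, the second claim follows. ∎

**Lemma F.2** (Retrieved Label). *For fixed $H$, large $M$ and an absolute constant $C$,*
$$|D_k(x)|\le\int_0^He^{-t}\big(1-e^{-q_k(t)}\big)dt+2e^{-H}+C\min(\Delta_k,1)+\frac{C(H+1)}M.$$

*Proof.* We may assume $\Delta_k\le1$. A point on the boundary of $A_t$ wins if the other $M-1$ points avoid $A_t$. This has probability $\pi(t)=(1-(p_k(t)+q_k(t))/M)^{M-1}$. Hence
$$D_k=\frac12\int_0^M\pi\,d(p_k^+-p_k^-)+\frac12\int_0^M\pi\,d(q_k^+-q_k^-).$$
The range $t>H$ contributes at most the probability that the gallery avoids $A_H$, which is at most $e^{-H+\Delta_k}$.

On $[0,H]$, the first term is at most $\Delta_k$ in absolute value. This follows by integration by parts, since $\pi$ decreases from one.

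With $c=1-1/M$, the second term on $[0,H]$ is at most $e^{\Delta_k}\int_0^He^{-c(t+q_k)}dq_k$ in absolute value. Integration by parts bounds this by
$$e^{\Delta_k}\Big(\frac{e^{-cH}}c+\int_0^He^{-ct}\big(1-e^{-cq_k(t)}\big)dt\Big).$$
Adding the three contributions proves the lemma. ∎

*Proof of Theorem 4.3.* Put $\Omega_k=|\omega(x_k)|$. Under $x\sim P_0$, each $\Omega_k$ has the law of $\Omega$. By (1), it suffices to bound $\mathbb E_0K^{-1}\sum_k\Omega_k|D_k|$.

Insert Lemma F.2. The terms with $\Delta_k$ contribute $o(1)$, by Cauchy–Schwarz and Lemma F.1. For the main term, maximizing over $q\ge0$ shows that for every $\ell>0$,
$$\Omega_k(1-e^{-q})\le\ell q+(\Omega_k-\ell)_+-\ell\log_+(\Omega_k/\ell).\tag{7}$$

The function $T$ is a decreasing bijection of $(0,\infty)$. Let $\ell_t=T^{-1}(t)$, so that $\mathbb E\log_+(\Omega/\ell_t)=t/(2\nu)$. From $\log_+r\le r^2$ we get $\ell_t=O(t^{-1/2})$, which is integrable on $[0,H]$.

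Average (7) with $q=q_k(t)$ and $\ell=\ell_t$. By Lemma F.1, the first term is offset by the last:
$$\mathbb E_0\frac1K\sum_k\Omega_k\big(1-e^{-q_k(t)}\big)\le\mathbb E(\Omega-\ell_t)_++o(1)\,\ell_t.$$
Integrate against $e^{-t}$ on $[0,H]$, let $M\to\infty$, and then let $H\to\infty$. We obtain
$$\limsup\frac1K\sum_k|2R_k-1|\le\int_0^\infty e^{-t}\int_{\ell_t}^\infty\mathbb P(\Omega>\ell)\,d\ell\,dt.$$
Since $\ell>\ell_t$ is equivalent to $t>T(\ell)$, the right side equals $2\rho^*(\nu)-1$. ∎

## G. Proof of Theorem 4.5

For $\nu=\infty$, use Theorem 4.3 and symmetry between domains. Otherwise $K=M^{o(1)}$. Fix the domain $k$. Only the first $K$ coordinates are considered below.

**Reduction to one coordinate.** The following hold with probability $1-o(1)$:

- No query coordinate exceeds $\tau=0.9b$ in absolute value.
- No gallery point has two coordinates exceeding $\tau$ in absolute value.
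- No gallery coordinate exceeds $2b$ in absolute value.

Indeed, the expected numbers of violations are at most $M^{-0.81+o(1)}$, $M^{-0.62+o(1)}$ and $M^{-3+o(1)}$.

For $|r|\le\tau+1$ we have $|\chi(r)|\le\exp(-M^{0.19+o(1)})$. For $|r|\le2b+1$ we have $|\omega(r)|\le M^{o(1)}$. Expanding the product therefore gives, uniformly in $i$,
$$MF^*(x)^\top F^*(x^i)=\sum_j\omega(x_j)\chi(x^i_j)\mathbf 1\{|x^i_j|>\tau\}+o(1),\tag{8}$$
and the sum has at most one nonzero term.

**Counting high scores.** Condition on the query and fix $\ell>0$. Put $h_j=\log_+(|\omega(x_j)|/\ell)$, which is at most $b^2$ for large $M$. The $j$-th term of (8) exceeds $\ell$ exactly when $\operatorname{sign}(x_j)x^i_j>r_j$. Here $r_j>0$ solves $u(r_j)=h_j$, and $r_j=\infty$ if $h_j=0$.

Gaussian tail asymptotics give $r_j=b+s+o(1)$, uniformly over $h_j\in[b^{-2},b^2]$. They also give $\bar\Phi(r)/\bar\Phi(r-s)\sim e^{-sr+s^2/2}$ as $r\to\infty$. For $j\ne k$, the expected number of gallery points whose $j$-th term exceeds $\ell$ is thus
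$$M\bar\Phi(r_j)=\frac2\Lambda\big[(1+o(1))h_j+O(b^{-2})\big],$$
where monotonicity covers $h_j<b^{-2}$. This expectation is split equally between the two labels. By Chebyshev's inequality over the query, its sum over $j\ne k$ tends to $T(\ell)$ in probability.

For $j=k$, the expected number with label $\operatorname{sign}(x_k)$ is $u(r_k)=h_k$. With the opposite label it is $\frac M2\bar\Phi(r_k+s)=o(1)$. The expected number of points counted for two different $j$ is $o(1)$.

**The limit.** Gallery points are i.i.d. given the query. By the Poisson limit theorem, their labeled positive scores converge to the union of two independent Poisson processes on $(0,\infty)$:

- The first has mean $T(\ell)$ above $\ell$, and uniform labels.
- The second has mean $\log_+(|\omega(x_k)|/\ell)$ above $\ell$, and label $\operatorname{sign}(x_k)$.

The top point of the union is almost surely positive and unique, so the error in (8) does not affect the limiting law of its label. The top point of the second process is uniform on $(0,|\omega(x_k)|)$. When it equals $\ell$, it wins with probability $e^{-T(\ell)}$. Hence, in probability over the query,
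$$\omega(x_k)D_k(x)-\int_0^{|\omega(x_k)|}e^{-T(\ell)}\,d\ell\to0.$$
The query law has density at least $e^{-s^2/2}$ relative to $P_0$, so this also holds under $P_0$. Both terms are bounded by $|\omega(x_k)|$. Equation (1), dominated convergence and Fubini's theorem give $R_k\to\rho^*(\nu)$.

**Learned weights.** Under Assumption 2.2, $\|\beta_j-e_j\|\prec d^{-1/2}$. By independence, every test preactivation moves by $O_\prec(d^{-1/2})$.

On $|r|\le2b+1$ we have $|\omega'(r)|\le M^{o(1)}$. Away from zero, Mills' inequality gives $|\chi'(r)|\le C(1+|r|)u(r)e^{-u(r)}=O(b)$. The jump of $\chi$ at zero and the terms $M\chi(\beta_j^\top x)$ of the query are at most $\exp(-M^{0.18})$ for large $M$.

Each score in (8) therefore changes by $o(1)$, uniformly over the gallery with probability $1-o(1)$. The limit is unchanged. ∎
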